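# Approximation of zeros of maximal monotone mappings from noisy values in reflexive Banach spaces and separable duals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E=X^*$ be a reflexive or separable dual real Banach space with a locally uniformly convex dual norm; such a norm can always be obtained by renorming. Let $A:E\to2^X$ be an everywhere defined maximal monotone map that has a zero. Chidume and Idu proved strong convergence of an explicit regularized iteration when $E$ is uniformly convex and uniformly smooth, $A$ is bounded, and the values of $A$ are exact. We let every value be corrupted by martingale difference noise. With a data-driven choice of parameters, and a restart that almost surely occurs only finitely often, the iteration converges strongly to a zero with probability one. The noise need not tend to zero or have a variance: a conditional $L\log L$ moment, bounded on bounded sets, suffices. The map need not be bounded or continuous, and no uniform convexity or martingale type is assumed. In uniformly convex spaces the nominal parameters can be fixed in advance. If $E$ is not superreflexive, every fixed choice with nonsummable steps and vanishing regularization fails for some bounded noise. Bounded first moments are not sufficient for any method. Applications are given to $J$-fixed points, Hammerstein equations and convex minimization.

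**MSC:** 47H05; 47J25; 62L20; 60G42; 46B20

**Keywords:** monotone mapping; $J$-fixed points; stochastic approximation; heavy-tailed noise; superreflexivity; strong convergence

## 1 Introduction

Let $H$ be a real Hilbert space. A set-valued map $A$ on $H$ is *monotone* when $\langle x-y,a-b\rangle\ge0$ for all $a\in Ax$ and $b\in Ay$. Minimizers of convex functions, saddle points and steady states of dissipative systems all solve inclusions
$$0\in Ax \tag{1.1}$$
with $A$ monotone. Often $Ax$ is an expectation or an integral that can only be sampled. What one computes is then $a+\xi$, where $a\in Ax$ and the error $\xi$ has mean zero but is not small. We review the work on (1.1) first for exact values and then for noisy ones.

### 1.1 Exact values

Bruck [3] showed that an explicit step for $A$, combined with a vanishing pull toward a fixed point of the space, can give strong convergence in Hilbert spaces. For a map from a smooth Banach space $E$ into its dual, Chidume and Idu [8] wrote $A=J-T$, where $J$ is the normalized duality map. They called $T$ *$J$-pseudocontractive* when $A$ is monotone. The zeros of $A$ are the *$J$-fixed points* of $T$, that is, the points with $Jx\in Tx$. In their main result, $\delta_E$ denotes the modulus of convexity.

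**Theorem 1.1** (Chidume and Idu [8, Theorem 3.5]) *Let $E$ be uniformly convex and uniformly smooth. Let $T:E\to2^{E^*}$ be bounded on bounded sets and have a $J$-fixed point, and let $J-T$ be maximal monotone. Given $x_1,u\in E$, put*
$$x_{n+1}=J^{-1}\big[(1-\lambda_n)Jx_n+\lambda_n\eta_n-\lambda_n\theta_n(Jx_n-Ju)\big],\qquad \eta_n\in Tx_n. \tag{1.2}$$
*Suppose that $\lambda_n,\theta_n\in(0,1)$ satisfy, for constants $M,K,\gamma_0$ determined by the data:*

1. *$\theta_n\to0$ and $\sum\lambda_n\theta_n=\infty$;*
2. *$\max\{\lambda_nM,\delta_E^{-1}(\lambda_nM)\}\le\gamma_0\theta_n$ and $\delta_E^{-1}(\lambda_nM)/\theta_n\to0$;*
3. *$\kappa_n:=K(\theta_{n-1}/\theta_n-1)\in(0,2)$ and $\delta_E^{-1}(\kappa_n)+\delta_{E^*}^{-1}(\kappa_n)=o(\lambda_n\theta_n)$.*

*Then $\{x_n\}$ converges strongly to a $J$-fixed point of $T$.*

The two limits in conditions 1 and 2 are absent from the printed hypotheses of [8], but the proof there uses them.

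Earlier, Alber, Kartsatos and Litsyn [1] studied iterative regularization of bounded maps under vanishing deterministic perturbations. Chidume, Adamu and Okereke [7] treated unbounded maps in Hammerstein equations, still in uniformly convex and uniformly smooth spaces. Izuchukwu, Reich and Shehu [15] worked with Lipschitz forward maps on reflexive spaces carrying a strongly convex Bregman function. They obtained weak convergence, and strong convergence under strong monotonicity. For Lipschitz maps in the Hilbert setting, residual rates for (1.2) are now known; see Chen [6] and the references there.

### 1.2 Noisy values

Root finding from noisy values goes back to Robbins and Monro [24]. For merely monotone problems in $\mathbb R^d$, almost sure convergence of regularized iterations was proved by Koshal, Nedić and Shanbhag [21] for Lipschitz maps, and by Yousefian, Nedić and Shanbhag [28] without the Lipschitz condition. Kassing, Weissmann and Döring [18] proved strong convergence for gradients of smooth convex functions on Hilbert spaces. Kim and Alacaoglu [20] give recent last-iterate bounds for anchored stochastic methods. In Banach spaces, Jin and Kereta [17] treat linear inverse problems under a power-type convexity assumption.

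These results rely on second moments and on Hilbertian or uniformly convex geometry. There is a real obstacle to going further: the law of large numbers for bounded martingale differences fails in every space that is not superreflexive (Pisier [23]).

Our aim is to remove this obstacle by letting the step size react to the observed movement of the iterates. The main result is Theorem 3.6. It gives almost sure strong convergence of (1.2), with data-driven parameters and finitely many restarts, from one noisy value per step. It compares with Theorem 1.1 as follows.

| | Theorem 1.1 | Theorem 3.6 |
|---|---|---|
| Values of $A$ | exact | martingale difference noise with a prescribed superlinear conditional moment, bounded on bounded sets |
| Space | uniformly convex and uniformly smooth | $E=X^*$ reflexive or separable, with a locally uniformly convex dual norm |
| Map (everywhere defined, maximal monotone, with a zero) | bounded, values in $E^*$ | possibly unbounded, values in $X$ (which is $E^*$ if $E$ is reflexive) |
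| Parameters | depend on the moduli and on bounds for $A$ | computed during the run; only the kind of moment is prescribed |

To our knowledge, the result for unbounded set-valued maps with noise of infinite variance is new even in Hilbert space. Section 5 shows that, up to renorming, the nominal parameters can be fixed in advance exactly in superreflexive spaces, and that a first moment is not enough. We do not claim a rate of convergence.

Several ingredients are borrowed. The dual-space step and its energy identity are those of mirror descent [22]; see also [2]. Identifying weak cluster points of averages by monotonicity goes back to Bruck [4]. For Hilbert space flows, Cominetti, Peypouquet and Sorin [10] showed that slow variation of the regularization is unnecessary. Reducing the step after an observed event is an idea of Kesten [19], and restarts with growing radii are due to Chen and Zhu [5]. Clipping is a standard remedy for heavy tails; see [13].

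## 2 Preliminaries

Throughout, $X$ is a real Banach space and $E=X^*$. The value of $x\in E$ at $w\in X$ is written $\langle x,w\rangle$. If $E$ is reflexive, we identify $X$ with $E^*$. The norm of $E$ is *locally uniformly convex* if
$$2\|y\|^2+2\|x_n\|^2-\|y+x_n\|^2\to0\quad\Longrightarrow\quad\|x_n-y\|\to0 .$$
Our standing assumption is:

**(H)** $E=X^*$ is reflexive or separable, and its dual norm is locally uniformly convex.

Every uniformly convex Banach space satisfies (H).

**Lemma 2.1** (Troyanski [27]; [11, Theorem II.2.6]) *If $X^*$ is reflexive or separable, then $X$ has an equivalent norm whose dual norm is locally uniformly convex.*

Let $J_*w=\{x\in E:\langle x,w\rangle=\|x\|^2=\|w\|^2\}$ be the normalized duality map of $X$. We use one half of Alber's functional [2],
$$V(x,w)=\tfrac12\|x\|^2-\langle x,w\rangle+\tfrac12\|w\|^2\ \ge\ \tfrac12(\|x\|-\|w\|)^2 . \tag{2.1}$$
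It vanishes exactly when $x\in J_*w$.

**Lemma 2.2** *Assume (H).*

(a) *The map $J_*$ is single-valued and norm continuous. If $V(y,w_n)\to0$, then $J_*w_n\to y$.*

(b) *If $x=J_*w$, then for all $y\in E$ and $w'\in X$,*
$$\langle x-y,w-w'\rangle=V(y,w)+V(x,w')-V(y,w'), \tag{2.2}$$
$$0\le V(x,w')\le\|w'-w\|\,\|J_*w'-x\|. \tag{2.3}$$

*Proof* If $x\in J_*w$, then
$$\tfrac14\big(2\|y\|^2+2\|x\|^2-\|y+x\|^2\big)=V(y,w)+V(x,w)-2V\big(\tfrac{x+y}2,w\big)\le V(y,w).$$
Local uniform convexity now gives single-valuedness and the last assertion of (a). If $w_n\to w$, then $V(J_*w,w_n)\to0$, which gives continuity. Identity (2.2) follows by expanding $V$. Taking $y=J_*w'$ in it gives (2.3). □

If $E$ is uniformly convex, then $X$ is uniformly smooth and $J_*$ is uniformly continuous on bounded sets. The function
$$\sigma(t)=\sup\{\|J_*w-J_*w'\|:\ \|w\|,\|w'\|\le1,\ \|w-w'\|\le t\}$$
then tends to $0$ as $t\downarrow0$. By homogeneity and (2.3),
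$$V(J_*w,w')\le L\,\|w'-w\|\,\sigma\big(\|w'-w\|/L\big)\qquad\text{if }\|w\|,\|w'\|\le L. \tag{2.4}$$

A monotone map $A:E\to2^X$ is called *maximal* if its graph has no proper monotone extension in $E\times X$. For reflexive $E$ this is the usual notion. **We always assume that $A$ is maximal monotone and that $Ax\ne\emptyset$ for every $x\in E$.** By Minty's argument, this covers every hemicontinuous monotone map $A:E\to X$.

Maximality gives
$$Z:=A^{-1}0=\{x\in E:\ \langle x-y,b\rangle\le0\text{ for all }y\in E,\ b\in Ay\}, \tag{2.5}$$
so $Z$ is convex and weak\* closed. Fix an anchor $v\in X$ and put $g(x)=V(x,v)$. This function is nonnegative, coercive, strictly convex and weak\* lower semicontinuous. If $Z\neq\emptyset$, it therefore has a unique minimizer on $Z$, which we denote by $x^\dagger$. For $v=0$ this is the zero of least norm.

**Lemma 2.3** *There are $s,M>0$ such that $s\|a\|\le\langle x,a\rangle+M(\|x\|+s)$ whenever $a\in Ax$.*

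*Proof* A monotone map from a Banach space into its dual is locally bounded at interior points of its domain (Rockafellar [25]). Since $X\subset E^*$, there are $s,M>0$ such that $\|b\|\le M$ whenever $\|y\|\le s$ and $b\in Ay$. For such $y$ and $b$,
$$\langle y,a\rangle\le\langle x,a\rangle-\langle x-y,b\rangle\le\langle x,a\rangle+M(\|x\|+s).$$
Take the supremum over $y$. □

We work on a probability space with a filtration $\{\mathcal F_n\}_{n\ge0}$ and write $\mathbb E_{n-1}=\mathbb E[\,\cdot\mid\mathcal F_{n-1}]$. Random vectors are strongly measurable. A sequence is *predictable* if its $n$th term is $\mathcal F_{n-1}$-measurable.

**Lemma 2.4** (see [14, Chapter 2]) *Let $Y_n\ge0$ be $\mathcal F_n$-measurable, and let $D_n$ be real martingale differences.*

(a) *$\sum Y_n<\infty$ almost surely on the event $\{\sum\mathbb E_{n-1}Y_n<\infty\}$.*

(b) *$\sum D_n$ converges almost surely on the event $\{\sum\mathbb E_{n-1}\min(|D_n|,D_n^2)<\infty\}$.*

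To obtain (b) from its familiar square-integrable form, apply that form to the conditionally centered variables $D_n1_{\{|D_n|\le1\}}$, and apply (a) to $|D_n|1_{\{|D_n|>1\}}$.

**Lemma 2.5** (Enflo [12]; James [16]) *The space $E=X^*$ is superreflexive if and only if it has an equivalent uniformly convex norm. If it is not superreflexive, then for every $N$ there are $z_1,\dots,z_N$ in the unit ball of $X$ and $f_1,\dots,f_N$ in the unit ball of $E$ such that $\langle f_i,z_j\rangle=\frac12$ for $i\le j$ and $\langle f_i,z_j\rangle=0$ for $i>j$.*

## 3 Main results

A *gauge* is a concave, nondecreasing, unbounded function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. Monotonicity and concavity give
$$\min\{1,t/\tau\}\le\psi(t)/\psi(\tau)\qquad(t\ge0,\ \tau>0). \tag{3.1}$$

**Definition 3.1** ($\psi$-admissible noise) At a predictable point $x_n$ one observes only the sum $a_n+\xi_n$. Here $a_n\in Ax_n$ is predictable, and $\xi_n$ is an $\mathcal F_n$-measurable, Bochner integrable random element of $X$. The noise is *$\psi$-admissible* if $\mathbb E_{n-1}\xi_n=0$ and, for every $R>0$,
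$$K_R:=\sup_n\ 1_{\{\|x_n\|\le R\}}\,\mathbb E_{n-1}\big[\|\xi_n\|\,\psi(\|\xi_n\|)\big]<\infty\quad\text{almost surely.}$$

The law of $\xi_n$ may depend on the whole past. The numbers $K_R$ need not be known and may grow arbitrarily fast with $R$. Admissibility is unaffected by equivalent renorming.

**Example 1** The gauge $\psi(t)=\log(1+t)$ covers, simultaneously for all $q>1$, every centered noise whose conditional $q$th moments are bounded on bounded sets.

More generally, let $\Phi\ge0$ satisfy $\Phi(t)/t\to\infty$. Choose $0=s_0<s_1<\cdots$ with increasing gaps so that $\Phi(t)\ge(k+1)t$ for $t\ge s_k$ and $k\ge1$. The piecewise linear gauge with $\psi(s_k)=k$ satisfies $t\psi(t)\le s_1+\Phi(t)$. Thus every superlinear moment is covered by some gauge.

**The scheme.** Fix $w_1,v\in X$ and put $R_1=\|w_1\|+1$. The *nominal parameters* are predictable sequences $\mu_n,\theta_n\in(0,1)$ and $\tau_n\ge1$ with $\mu_n\tau_n\le1$. Define
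$$\begin{aligned}
x_n&=J_*w_n, & d_n&=a_n+\xi_n+\theta_n(w_n-v),\\
\lambda_n&=\frac{\mu_n}{\max\{1,\|d_n\|/\tau_n\}},\qquad & w_n'&=w_n-\lambda_nd_n,
\end{aligned}\tag{3.2}$$
and
$$(w_{n+1},R_{n+1})=\begin{cases}(w_n',R_n)&\text{if }\|w_n'\|\le R_n,\\ (w_1,R_n+1)&\text{otherwise (a restart).}\end{cases}\tag{3.3}$$
Then
$$\|w_n'-w_n\|\le\mu_n\tau_n\le1. \tag{3.4}$$
We always have $\|x_n\|=\|w_n\|\le R_n$, and $\|w_n\|>R_n-1$ at a restart. Hence *$\{x_n\}$ is bounded if and only if there are finitely many restarts.*

Put $\alpha_n=\lambda_n\theta_n$ and $e_n=V(x_n,w_n')$. Apply (2.2) at $w=w_n$, first with $w'=w_n'$ and then with $w'=v$. For every $y\in E$ this gives
$$V(y,w_n')=(1-\alpha_n)V(y,w_n)+\alpha_n\big(g(y)-g(x_n)\big)-\lambda_n\langle x_n-y,a_n\rangle+r_n(y), \tag{3.5}$$
where
$$r_n(y)=e_n-\lambda_n\langle x_n-y,\xi_n\rangle. \tag{3.6}$$

The next lemma is deterministic. It replaces the comparison with the resolvent path in [8], and it asks only for control of the scalar sequences $r_n(y)$. For this reason we shall not need any vector-valued martingale inequality.

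**Lemma 3.2** *Assume (H). Let $\{w_n\}\subset X$ be bounded, $x_n=J_*w_n$ and $a_n\in Ax_n$. Let $\lambda_n,\theta_n\in(0,1)$, with $\theta_n$ nonincreasing, $\theta_n\to0$ and $\sum\alpha_n=\infty$, where $\alpha_n=\lambda_n\theta_n$. Let $E_0$ be a weak\* closed subspace containing every $x_n$. Let $\mathcal D$ be a subset of the graph of $A$ such that*
$$x\in E_0\ \text{ and }\ \langle x-y,b\rangle\le0\ \text{ for all }(y,b)\in\mathcal D\quad\Longrightarrow\quad x\in Z, \tag{3.7}$$
*and such that $(x^\dagger,0)\in\mathcal D$ if $Z\neq\emptyset$.*

*Suppose that for each $(y,b)\in\mathcal D$, identity (3.5) holds with $w_n'=w_{n+1}$ and $r_n(y)=r_n'+\varepsilon_n\alpha_n$, where $\sum r_n'$ converges and $\varepsilon_n\to0$. Then $Z\ne\emptyset$ and $x_n\to x^\dagger$.*

*Proof* Put $\Gamma_1=1$, $\Gamma_{n+1}=\Gamma_n/(1-\alpha_n)$ and $\gamma_n=\Gamma_{n+1}-\Gamma_n=\Gamma_{n+1}\alpha_n$. Then $\Gamma_n\to\infty$. Define the averages
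$$\bar x_n=\frac1{\Gamma_{n+1}-1}\sum_{k=1}^n\gamma_kx_k .$$

Fix $(y,b)\in\mathcal D$. Let $S_n=\sum_{k\ge n}r_k'$, $U_n=V(y,w_n)+S_n$ and $\delta_n=S_n+\varepsilon_n$, so that $\delta_n\to0$. By (3.5),
$$U_{n+1}=(1-\alpha_n)U_n+\alpha_n\big(g(y)-g(x_n)+\delta_n\big)-\lambda_n\langle x_n-y,a_n\rangle .$$
Multiply by $\Gamma_{n+1}$ and use monotonicity to get
$$\Gamma_{n+1}U_{n+1}-\Gamma_nU_n\le\gamma_n\big(g(y)-g(x_n)+\delta_n\big)-\frac{\gamma_n}{\theta_n}\langle x_n-y,b\rangle. \tag{3.8}$$

Choose $C>0$ with $U_n+C\ge0$ and $g(y)+\delta_n\le C$ for all $n$, and set $P_n=\Gamma_n(U_n+C)\ge0$. Since $g\ge0$, inequality (3.8) yields
$$\gamma_n\langle x_n-y,b\rangle\le\theta_n(P_n-P_{n+1})+2C\gamma_n\theta_n .$$
As $\theta_n$ is nonincreasing, summation by parts gives
$$(\Gamma_{n+1}-1)\langle\bar x_n-y,b\rangle\le\theta_1P_1+2C\sum_{k=1}^n\gamma_k\theta_k .$$
Since $\theta_n\to0$, it follows that $\limsup\langle\bar x_n-y,b\rangle\le0$.

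Every subsequence of the bounded sequence $\{\bar x_n\}$ has a weak\* cluster point in $E_0$. By (3.7), each such point lies in $Z$. Hence $Z\neq\emptyset$, and weak\* lower semicontinuity gives $\liminf g(\bar x_n)\ge g(x^\dagger)$.

Finally, sum (3.8) for $(y,b)=(x^\dagger,0)$ and use the convexity of $g$:
$$\Gamma_{n+1}U_{n+1}\le U_1+(\Gamma_{n+1}-1)\big(g(x^\dagger)-g(\bar x_n)\big)+\sum_{k=1}^n\gamma_k\delta_k .$$
Thus $\limsup U_n\le0$, so $V(x^\dagger,w_n)\to0$. Lemma 2.2(a) completes the proof. □

In Lemma 3.3 and Theorems 3.4 and 3.5 we assume (H), the noise is $\psi$-admissible, and the scheme (3.2)–(3.3) almost surely satisfies:

- **(C1)** $\theta_n$ is nonincreasing, $\theta_n\to0$ and $\sum\mu_n\theta_n=\infty$;
- **(C2)** $\tau_n$ is nondecreasing and $\sum\mu_n/\psi(\tau_n)<\infty$;
- **(C3)** $\sum e_n1_{\{\|x_n\|\le R\}}<\infty$ for every $R>0$.

By (3.1) with $t=1$, condition (C2) implies
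$$\sum\mu_n/\tau_n<\infty. \tag{3.9}$$

**Lemma 3.3** *Fix $y\in E$ and $R>0$, and put $\chi_n=1_{\{\|x_n\|\le R\}}$. Almost surely, $\sum\chi_nr_n(y)$ converges and $\sum\chi_n\mu_n\|\xi_n\|/\tau_n<\infty$.*

*Proof* Put $Y_n=\chi_n\mu_n\|\xi_n\|\min\{1,\|\xi_n\|/\tau_n\}$. By (3.1) and (C2),
$$\sum\mathbb E_{n-1}Y_n\le K_R\sum\mu_n/\psi(\tau_n)<\infty\quad\text{almost surely.} \tag{3.10}$$
The step $\lambda_n$ depends on $\xi_n$, so we compare it with the predictable number
$$\bar\lambda_n=\frac{\mu_n}{\max\{1,\|a_n+\theta_n(w_n-v)\|/\tau_n\}} .$$
The function $t\mapsto1/\max\{1,t\}$ is $1$-Lipschitz and takes values in $(0,1]$. Therefore
$$|\lambda_n-\bar\lambda_n|\le\mu_n\min\{1,\|\xi_n\|/\tau_n\},$$
whatever the size of $a_n$. With $L=R+\|y\|$ we obtain
$$\chi_n|\lambda_n-\bar\lambda_n|\,|\langle x_n-y,\xi_n\rangle|\le LY_n,$$
and the right side is almost surely summable by (3.10) and Lemma 2.4(a).

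The variables $D_n=L^{-1}\chi_n\bar\lambda_n\langle x_n-y,\xi_n\rangle$ are real martingale differences with $|D_n|\le\chi_n\mu_n\|\xi_n\|$. Since $\mu_n\le1/\tau_n$, we have $\min\{|D_n|,D_n^2\}\le Y_n$. So $\sum D_n$ converges almost surely by Lemma 2.4(b). Together with (C3) and (3.6), this proves the first assertion.

For the second, note that $t\le1+t\psi(t)/\psi(1)$, so $\chi_n\mathbb E_{n-1}\|\xi_n\|\le1+K_R/\psi(1)$. Now use (3.9) and Lemma 2.4(a). □

**Theorem 3.4** *Under the assumptions above, if $Z\ne\emptyset$, then almost surely there are finitely many restarts and $\{x_n\}$ is bounded.*

*Proof* Put $V_n=V(x^\dagger,w_n)$ and $c=\max\{V_1,g(x^\dagger)\}$. By (2.1), there is $R$ such that $V(x^\dagger,w)\le c+1$ implies $\|w\|\le R$. Let $\chi_n=1_{\{\|x_n\|\le R\}}$. If step $k$ is not a restart, then (3.5) and monotonicity give
$$V_{k+1}\le\max\{V_k,c\}+r_k(x^\dagger). \tag{3.11}$$
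By Lemma 3.3, for almost every sample path there is $N$ such that
$$\Big|\sum_{k=m}^n\chi_kr_k(x^\dagger)\Big|\le1\qquad(n\ge m\ge N).$$

Suppose that such a path has infinitely many restarts. Then $w_{n_0}=w_1$ for some $n_0\ge N$. We show by induction that $V_n\le c+1$ for all $n\ge n_0$.

Assume this up to index $n$, so that $\chi_k=1$ for $n_0\le k\le n$. If step $n$ is a restart, then $V_{n+1}=V_1\le c$. Otherwise, let $m$ be the last index in $[n_0,n]$ with $V_m\le c$. None of the steps $m,\dots,n$ is a restart, and (3.11) gives
$$V_{n+1}\le c+\sum_{k=m}^n\chi_kr_k(x^\dagger)\le c+1 .$$
Hence $\{x_n\}$ is bounded, which is incompatible with infinitely many restarts. □

**Theorem 3.5** *Assume (H), $\psi$-admissible noise and (C1)–(C3). If $Z\ne\emptyset$, then $\|x_n-x^\dagger\|\to0$ almost surely. If $Z=\emptyset$, then $\{x_n\}$ is almost surely unbounded.*

*Proof* By Theorem 3.4, it suffices to prove that $Z\neq\emptyset$ and $x_n\to x^\dagger$ for almost every path on which $\{x_n\}$ is bounded.

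*Step 1: countably many test points suffice.* If $E$ is separable, let $E_0=E$. Otherwise $E$ is reflexive, and strong measurability gives a closed separable subspace $E_0$ that almost surely contains every $x_n$. In both cases $E_0$ is norm separable and weak\* closed.

By (2.5), the open sets $\{x:\langle x-y,b\rangle>0\}$ with $b\in Ay$ cover $E_0\setminus Z$. A countable subcover gives a countable, nonrandom set $\mathcal D$ satisfying (3.7). Add $(x^\dagger,0)$ to it if $Z\ne\emptyset$.

Outside one null set, Lemma 3.3 holds for all integers $R$, for $y=0$, and for all first coordinates $y$ of pairs in $\mathcal D$. Fix a bounded path outside this null set on which (C1)–(C3) hold, and discard the indices up to its last restart. Then $w_{n+1}=w_n'$, the series $\sum r_n(y)$ converges for all these $y$, and $\sum\mu_n\|\xi_n\|/\tau_n<\infty$.

*Step 2: clipping removes only a summable part of the steps.* The sequence $B_n=V(0,w_n)+\sum_{k\ge n}r_k(0)$ is bounded. Identity (3.5) with $y=0$ gives
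$$\lambda_n\langle x_n,a_n\rangle\le B_n-B_{n+1}+\mu_ng(0).$$
By Lemma 2.3 there is a constant $C$, depending on the path, such that
$$s\lambda_n\|a_n\|\le B_n-B_{n+1}+C\mu_n .$$
Divide by $\tau_n$ and sum by parts. Since $1/\tau_n$ is nonincreasing and (3.9) holds, we get $\sum\lambda_n\|a_n\|/\tau_n<\infty$. Step 1, (3.9) and the boundedness of $\{w_n\}$ then give $\sum\lambda_n\|d_n\|/\tau_n<\infty$. By (3.2),
$$0\le\mu_n-\lambda_n\le\lambda_n\|d_n\|/\tau_n .$$
So $\sum(\mu_n-\lambda_n)<\infty$, and (C1) gives $\sum\lambda_n\theta_n=\infty$.

All the hypotheses of Lemma 3.2 now hold, with $\varepsilon_n=0$, and the conclusion follows. □

It remains to secure (C1)–(C3) without a modulus of continuity for $J_*$. Choose a nondecreasing function $h:[2,\infty)\to[1,\infty)$ with $\psi(h(t))\ge t^2$. For $\psi(t)=\log(1+t)$ one can take $h(t)=e^{t^2}$. Starting from $t_1=2$ and $\nu_1=1$, put
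$$\theta_n=\frac1{t_n},\qquad\tau_n=h(t_n),\qquad\mu_n=\frac{2^{-\nu_n}}{\tau_n^2},\qquad t_{n+1}=t_n+\mu_n, \tag{3.12}$$
$$\nu_{n+1}=\begin{cases}\nu_n+1&\text{if }\|J_*w_n'-x_n\|>\tau_n^{-2},\\ \nu_n&\text{otherwise.}\end{cases} \tag{3.13}$$
Rule (3.13) never rejects a step. A large displacement only halves the later nominal steps, so the nominal parameters are predictable.

**Theorem 3.6** (Main theorem) *Let $E=X^*$ be reflexive or separable, with a locally uniformly convex dual norm. Let $A:E\to2^X$ be maximal monotone with nonempty values, and let the noise be $\psi$-admissible. For arbitrary $w_1,v\in X$, generate $\{x_n\}$ by (3.2)–(3.3) with the parameters (3.12)–(3.13).*

(a) *If $A^{-1}0\ne\emptyset$, then almost surely there are only finitely many restarts and $\{x_n\}$ converges strongly to the zero $x^\dagger$ of $A$ that minimizes $V(\cdot,v)$.*

(b) *If $A^{-1}0=\emptyset$, then $\{x_n\}$ is almost surely unbounded.*

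*Proof* By Theorems 3.4 and 3.5, it suffices to verify (C1)–(C3). They hold on every sample path.

*(C2).* The sequence $\tau_n$ is nondecreasing. Since $\mu_n\le1$,
$$\sum\frac{\mu_n}{\psi(\tau_n)}\le\sum\frac{t_{n+1}-t_n}{t_n^2}\le\int_2^\infty\frac{dt}{(t-1)^2}=1 .$$

*(C3).* If $\nu_{n+1}=\nu_n$, then (2.3) and (3.4) give $e_n\le\mu_n\tau_n\cdot\tau_n^{-2}=\mu_n/\tau_n$. These terms are summable by (3.9). If $\nu_{n+1}=\nu_n+1$ and $\|x_n\|\le R$, then $\|J_*w_n'\|\le R+1$, and so
$$e_n\le(2R+1)\mu_n\tau_n\le(2R+1)2^{-\nu_n}.$$
The integers $\nu_n$ are distinct at such indices, so these terms sum to at most $2R+1$.

*(C1).* Suppose that $\{t_n\}$ is bounded. Then $\sum\mu_n<\infty$ and $\bar\tau:=\sup\tau_n<\infty$. By (3.4), $\ell:=\sum\|w_n'-w_n\|$ is finite. Since $\|w_n-w_1\|\le\ell$ for every $n$, there are finitely many restarts. Hence $w_n$ and $w_n'$ converge in norm to a common limit.

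By the continuity of $J_*$, we have $\|J_*w_n'-x_n\|\to0$. The threshold in (3.13) is at least $\bar\tau^{-2}$, so $\nu_n$ is eventually constant. But then $\inf\mu_n>0$, which contradicts $\sum\mu_n<\infty$.

Therefore $t_n\uparrow\infty$ and $\theta_n\downarrow0$. Finally, $\sum\mu_n\theta_n\ge\sum\log(t_{n+1}/t_n)=\infty$. □

**Remark 1** By Lemma 2.1, the theorem applies after renorming to every reflexive space and every separable dual. Convergence then holds in the original norm as well.

**Example 2** Let $X=c_0$ and $E=\ell_1$, with $\|x\|^2=\|x\|_1^2+\|x\|_2^2$. This equivalent norm is weak\* lower semicontinuous, hence dual to an equivalent norm on $c_0$.

If $2\|y\|^2+2\|x_n\|^2-\|y+x_n\|^2\to0$, then $\|x_n-y\|_2\to0$ and $\|x_n\|_1\to\|y\|_1$. By Scheffé's lemma $x_n\to y$ in $\ell_1$, so (H) holds. Maximizing $\langle x,w\rangle-\frac12\|x\|^2$ gives
$$(J_*w)_i=\operatorname{sign}(w_i)\,(|w_i|-s)_+,\qquad\text{where } s=\sum_i(|w_i|-s)_+ .$$
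Thus the iterates are finitely supported and are computed by soft thresholding. Theorem 3.6 gives convergence in $\ell_1$ for every hemicontinuous monotone map $A:\ell_1\to c_0$ with a zero, although the noise lies in $c_0$, which has no nontrivial type.

## 4 Application to $J$-fixed points

If $E$ is reflexive, smooth and locally uniformly convex, then $J$ is single-valued and $J_*=J^{-1}$.

**Corollary 4.1** *Let $E$ be reflexive, smooth and locally uniformly convex. Let $T:E\to2^{E^*}$ have nonempty values and a $J$-fixed point, and let $J-T$ be maximal monotone. Suppose that one observes $\tilde\eta_n=\eta_n-\xi_n$, where $\eta_n\in Tx_n$ is predictable and the noise is $\psi$-admissible. Run the scheme of Theorem 3.6 with $A=J-T$, $w_1=Jx_1$ and $v=Ju$. Then, almost surely,*
$$x_{n+1}=J^{-1}\big[(1-\lambda_n)Jx_n+\lambda_n\tilde\eta_n-\lambda_n\theta_n(Jx_n-Ju)\big]$$
*for all large $n$, and $\{x_n\}$ converges strongly to the $J$-fixed point of $T$ that minimizes $V(\cdot,Ju)$.*

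*Proof* We have $w_n=Jx_n$ and $a_n+\xi_n=Jx_n-\tilde\eta_n$, so each step that is not a restart has the displayed form. Apply Theorem 3.6. □

**Remark 2** Lemma 3.2 also recovers the convergence in Theorem 1.1 with its original parameters. In that setting $\xi_n=0$, and $\{x_n\}$ is bounded by [8, Theorem 3.4], so $\{d_n\}$ is bounded.

Alber's inequality, quoted in [8, Lemma 2.3], gives $\delta_E(\|x-y\|/2)\le3.4\,\langle x-y,Jx-Jy\rangle$ on the unit ball. Hence $\sigma(t)\le2\delta_E^{-1}(7t)$ for small $t$. Choose $L\ge\sup\|w_n\|$ with $L\ge7\sup\|d_n\|/M$. Then (2.4) gives, for large $n$,
$$e_n\le2L\lambda_n\|d_n\|\,\delta_E^{-1}(\lambda_nM)=o(\lambda_n\theta_n).$$
So Lemma 3.2 applies with $E_0=E$ and $\mathcal D$ the whole graph of $A$. Of condition 3 in Theorem 1.1, only the monotonicity of $\theta_n$ is used.

## 5 Complement: prescribed parameters and the moment condition

The parameters in Theorem 1.1 are fixed before the iteration starts. By Lemma 2.5, the next theorem shows that, under noise and up to renorming, the nominal parameters can be so fixed exactly in superreflexive spaces. Part (b) uses the tree construction behind the failure of the martingale law of large numbers [16, 23].

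**Theorem 5.1** *Assume (H).*

(a) *Let $E$ be uniformly convex. Then (C3) holds whenever $\sum\mu_n\tau_n\,\sigma(\mu_n\tau_n)<\infty$. For every gauge $\psi$ there are nonrandom nominal parameters, depending only on $\sigma$ and $\psi$, for which the conclusions of Theorem 3.6 hold.*

(b) *Suppose that $E$ is not superreflexive. Let $\mu_n,\theta_n\in(0,1)$ be nonrandom, with $\sum\mu_n=\infty$ and $\theta_n\to0$. There are martingale differences with $\|\xi_n\|\le1$ such that, for $A=0$, the iterates $x_n=J_*w_n$ of*
$$w_{n+1}=w_n-\mu_n\big(\xi_n+\theta_n(w_n-v)\big) \tag{5.1}$$
*are almost surely unbounded. The same is true of the scheme (3.2)–(3.3) whenever $\tau_n\to\infty$.*

*Proof* (a) If $\|x_n\|\le R$, then (2.4) and (3.4) give $e_n\le(R+1)\mu_n\tau_n\,\sigma(\mu_n\tau_n)$. This proves the first assertion.

Now use (3.12), but let $\nu_n$ be the least positive integer with $\sigma(2^{-\nu_n})\le\tau_n^{-2}$. The resulting parameters are nonrandom, and (C2) holds as in Theorem 3.6. Since $\mu_n\tau_n\,\sigma(\mu_n\tau_n)\le\mu_n/\tau_n$, so does (C3). If $\{t_n\}$ were bounded, then $\tau_n$ and $\nu_n$ would be bounded, and $\inf\mu_n>0$ would force $t_n\to\infty$. Hence $t_n\to\infty$, and (C1) follows as before.

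(b) Choose successive disjoint blocks of integers $[m_l,n_l]$, $l\ge1$, such that $\theta_j\le1/(2l)$ on the $l$th block and $\prod_{j=m_l}^{n_l}(1-\mu_j/(2l))\le\frac12$. For $k$ in this block put $c_k=\mu_k\prod_{j=k+1}^{n_l}(1-\mu_j\theta_j)$. By telescoping,
$$\sum_{k=m_l}^{n_l}c_k\ \ge\ 2l\Big(1-\prod_{j=m_l}^{n_l}\Big(1-\frac{\mu_j}{2l}\Big)\Big)\ \ge\ l .$$

Let $\epsilon_k$ be independent symmetric signs generating the filtration, and put $\xi_k=0$ outside the blocks. On a block of length $N$, take vectors $z_j$ and $f_i$, $1\le i,j\le2^N$, from Lemma 2.5. Start with the interval $\{1,\dots,2^N\}$. At step $k$, split the current interval into equal halves, let $j_k$ be the last index of the left half, and put $\xi_k=\epsilon_kz_{j_k}$. Keep the left half if $\epsilon_k=1$, and the right half otherwise. Since $j_k$ is predictable, the $\xi_k$ are martingale differences of norm at most one.

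At the end of the block a single index $i$ remains, and $i\le j_k$ exactly when $\epsilon_k=1$. Hence
$$\Big\|\sum_{k=m_l}^{n_l}c_k\xi_k\Big\|\ \ge\ \sum_{k=m_l}^{n_l}c_k\langle f_i,\xi_k\rangle=\frac12\sum_{k=m_l}^{n_l}c_k1_{\{\epsilon_k=1\}} .$$
By symmetry, the right side is at least $l/4$ with probability at least $\frac12$. The blocks are independent, so almost surely this happens for infinitely many $l$.

On the other hand, (5.1) gives
$$w_{n_l+1}-v=\beta_l(w_{m_l}-v)-\sum_{k=m_l}^{n_l}c_k\xi_k\qquad\text{with }0<\beta_l<1 .$$
So $\{w_n\}$, and with it $\{x_n\}$, is almost surely unbounded.

Finally, a bounded path of (3.2)–(3.3) has finitely many restarts, and $\lambda_n=\mu_n$ for large $n$ because $\tau_n\to\infty$. It therefore satisfies (5.1) eventually, and the same argument excludes it almost surely. □

**Example 3** Let $E=L_p$ with $1<p<\infty$. Then $\sigma(t)\le Ct^\kappa$ with $\kappa=\min\{1,1/(p-1)\}$ (see [2]). The sequences
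$$\mu_n=\frac1{n+2},\qquad\theta_n=\frac1{\log(n+2)},\qquad\tau_n=\exp\sqrt{\log(n+2)}$$
satisfy (C1) and $\sum(\mu_n\tau_n)^{1+\kappa}<\infty$. They satisfy (C2) for $\psi(t)=t^{q-1}$ and every $q\in(1,2]$. This single choice therefore works for all $1<p<\infty$ and all centered noise with a conditional moment of some order $q>1$ bounded on bounded sets.

The gauge in Definition 3.1 cannot be omitted, even on the real line.

**Proposition 5.2** *Let $A_\pm x=\tanh(x\mp1)$ on $\mathbb R$. No procedure based on the observations $a_n+\xi_n$, deterministic or randomized, converges almost surely to the zero of both maps for all martingale difference noise with $\mathbb E_{n-1}|\xi_n|\le2$.*

*Proof* Let $I_n$ be independent Bernoulli variables with means $\pi_n=2^{-n-1}$, independent of any randomness used by the procedure. Put $\xi_n=a_n(I_n/\pi_n-1)$. Then $\mathbb E_{n-1}\xi_n=0$ and $\mathbb E_{n-1}|\xi_n|\le2|a_n|\le2$.

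With probability at least $\frac12$, every $I_n$ vanishes and every observation is $0$. On this event the procedure produces the same sequence for $A_+$ and $A_-$. That sequence cannot converge to both $1$ and $-1$. □

## 6 Application to solutions of Hammerstein integral equations

An equation $u(s)+\int_\Omega k(s,t)f(t,u(t))\,dt=0$ has the abstract form
$$u+KFu=0. \tag{6.1}$$
Noise arises, for example, when the integral is evaluated by Monte Carlo sampling. We use the product-space device of Chidume and Zegeye [9].

**Theorem 6.1** *Let $Y$ be a reflexive Banach space such that $Y$ and $Y^*$ are locally uniformly convex. Let $F:Y\to Y^*$ and $K:Y^*\to Y$ be monotone and hemicontinuous, and suppose that (6.1) has a solution. On $E=Y\times Y^*$, normed by $\|[u,z]\|^2=\|u\|^2+\|z\|^2$, put*
$$A[u,z]=[Fu-z,\ Kz+u].$$
*If the values of $A$ are observed with $\psi$-admissible noise, then the iterates $[u_n,z_n]$ of Theorem 3.6 almost surely converge strongly to $[u^*,Fu^*]$, where $u^*$ solves (6.1).*

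*Proof* The space $E$ is reflexive. The expression defining local uniform convexity is the sum of the corresponding nonnegative expressions in $Y$ and $Y^*$, so (H) holds. The map $[u,z]\mapsto[-z,u]$ is continuous and skew. Hence $A$ is monotone and hemicontinuous, and therefore maximal. Its zeros are the pairs with $z=Fu$ and $u+KFu=0$. Apply Theorem 3.6. □

## 7 Application to convex optimization

**Theorem 7.1** *Assume (H). Let $f:E\to\mathbb R$ be continuous and convex, and suppose that it attains its minimum. Assume that $\partial f(x)\subset X$ for all $x$, which is automatic if $E$ is reflexive. If subgradients are observed with $\psi$-admissible noise, then the iterates of Theorem 3.6 with $v=0$ almost surely converge strongly to the minimizer of least norm, and $f(x_n)\to\min f$.*

*Proof* Since $f$ is continuous, $\partial f$ has nonempty values. It is maximal monotone in $E\times E^*$ by Rockafellar's theorem [26], hence also in $E\times X$. Its zeros are the minimizers of $f$. Apply Theorem 3.6 and the continuity of $f$. □

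## 8 Conclusion

With the parameter rule (3.12)–(3.13), clipping and finitely many restarts, the iteration of Chidume and Idu converges strongly under persistent martingale difference noise. It needs one sample per step and a prescribed superlinear conditional moment, bounded on bounded sets. After renorming, it applies on every reflexive space and every separable dual to all everywhere defined maximal monotone maps into the predual that have a zero. By Theorem 5.1, nonrandom nominal parameters with nonsummable steps and vanishing regularization cannot replace this rule outside superreflexive spaces. By Proposition 5.2, no method can work under a first-moment bound alone.
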